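# A self-regularizing stochastic approximation scheme for monotone stochastic variational inequalities with merely integrable samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regularized stochastic approximation (SA) for monotone stochastic variational inequalities. Existing theorems on convergence to the least-norm solution have two limitations. First, they assume samples of finite variance, together with a Lipschitz or boundedness condition. Second, they fix the regularization sequence in advance, and the known recursive steplength rule needs several problem constants. We present a single-sample scheme that computes both the steplength and the regularization parameter from the data. The feasible set may be unbounded, the map may be discontinuous, and the map and the noise may grow at any rate. The iterates converge to the least-norm solution, almost surely and in every $L^q$ with $q<\infty$, if $\mathsf E[\|f\|\log^a(2+\|f\|)]$ is locally bounded for some unknown $a>0$. Under local uniform integrability alone, they approach the solution set whenever it is nonempty and bounded. Ordinary regularized SA with a prescribed vanishing regularization sequence cannot guarantee this. Finally, we characterize the families of tail bounds under which any estimator can find the least-norm solution, and show that our scheme can be set to cover each such family.

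## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F(x)=\mathsf E[f(x,\xi)]$ be monotone on $X$, with $f$ jointly measurable. Using only samples of $f$, we seek the least-norm point $x^*$ of
$$\mathrm{SOL}(X,F)=\{x\in X:\ F(y)^T(y-x)\ge0\ \text{ for all }y\in X\}.$$
For continuous $F$, Minty's lemma identifies this set with the usual solution set of $\mathrm{VI}(X,F)$. The definition also covers multivalued problems, such as nonsmooth monotone Nash games (see Section 2.1).

Jiang and Xu (2008) analyzed SA for strongly monotone maps. For merely monotone maps, Koshal, Nedić, and Shanbhag (2013) studied the regularized scheme
$$x_{k+1}=\Pi_X\big(x_k-\gamma_k(f(x_k,\xi_k)+\eta_kx_k)\big).\tag{1}$$
Our starting point is the paper of Yousefian, Nedić, and Shanbhag (2011). For Lipschitz maps and noise of bounded variance, it proves almost-sure convergence of (1) to $x^*$ with suitable prescribed sequences. It also obtains convergence in expectation with a recursive steplength rule, whose inputs include the Lipschitz constant, the variance bound and a bound on the Tikhonov path. Almost-sure convergence with adaptive steplengths, and the multivalued case, are left open there.

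The closest later result is that of Yousefian, Nedić, and Shanbhag (2017), who remove the Lipschitz condition by smoothing. They assume a compact set, a continuous map and bounded second moments, and they identify the limit as $x^*$ under a differentiability condition. Iusem, Jofré, and Thompson (2019) allow sampled constraints, again with second moments. Tatarenko and Wey Hacker (2026) treat non-Lipschitz maps on compact sets, and Kassing, Weissmann, and Döring (2025) treat smooth convex minimization. Rates for residuals and gaps, such as those of Kim and Alacaoglu (2026), do not by themselves identify a limit point.

Weaker moments have been considered for other purposes. Sadiev et al. (2023) bound the gap under a moment of order $p>1$. Karandikar, Rao, and Vidyasagar (2025) and Nguyen et al. (2026) study heavy-tailed SA with a stable mean field, which a merely monotone problem need not have. Sample-average approximation is consistent for continuous integrands with an integrable envelope on a compact set (Shapiro, Dentcheva, and Ruszczyński 2009), but it stores all samples and does not select $x^*$.

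We make three contributions.

(i) We give a rule that uses no problem constants and converges to $x^*$ almost surely and in every $L^q$. It needs no continuity, growth condition, bounded feasible set or moment of order $p>1$. This is our main result, Proposition 2(a).

(ii) Under local uniform integrability alone, the same rule approaches any nonempty bounded solution set. For continuous integrands with a locally integrable envelope, this extends to stationary ergodic samples.

(iii) We show that the remaining hypotheses cannot be dropped, and that no estimator selects $x^*$ under a family of tail bounds that our scheme cannot cover.

These are convergence results for a new rule, and we claim no rate.

Several ingredients are borrowed. Clipping is standard for heavy tails (Sadiev et al. 2023). The restarts follow Chen and Zhu (1986), and comparison with a flow follows Kushner and Clark (1978). Cominetti, Peypouquet, and Sorin (2008) control regularized flows through the variation of the parameter. Residual-dependent regularization appears in deterministic methods (Yamashita and Fukushima 2001; Suh, Park, and Ryu 2023), and a running maximum serves as a length scale in Ivgi, Hinder, and Carmon (2023). Our lower bounds build on the rare-event arguments of Bahadur and Savage (1956) and Dembo and Peres (1994). The latter showed that no test can decide in the limit whether an integrable variable has mean zero. To our knowledge, the feedback rule (4) and the inequality in Proposition 1 are new.

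Section 2 presents the scheme and proves its convergence. Section 3 treats dependent samples, and Section 4 contains the impossibility results.

## 2 A self-regularizing stochastic approximation scheme

Section 2.1 states the assumptions and collects facts about regularized flows. Section 2.2 defines the scheme and derives its error recursion. Section 2.3 proves the main result.

### 2.1 Assumptions and the regularized flow

We measure the tails of the samples by
$$\tau_K(\lambda)=\sup_{x\in X,\ \|x\|\le K}\mathsf E\big[(\|f(x,\xi)\|-\lambda)_+\big].$$

**Assumption 1**

(a) The set $X$ is nonempty, closed and convex, and $F$ is monotone on $X$.

(b) The samples are independent copies of $\xi$.

(c) For every $K$, $\tau_K(\lambda)\to0$ as $\lambda\to\infty$.

Part (c) is uniform integrability on bounded sets. It implies that $F$ is bounded on bounded sets. The scheme uses a deterministic *floor* $\{\epsilon_j\}$, below which the regularization parameter may not fall.

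**Assumption 2** The sequence $\{\epsilon_j\}_{j\ge1}\subset(0,\frac12]$ is nonincreasing, tends to zero, and satisfies
$$\epsilon_j-\epsilon_{j+1}+j^{-1/4}=o(\epsilon_j^2).$$

The last assumption is used only for least-norm selection.

**Assumption 3** For every $K$, $\tau_K(j/2)=o(\epsilon_j^2)$.

**Remark on the choice of floor:** The default choice is
$$\epsilon_j=1/(2+\log\log(j+2)).\tag{2}$$
It satisfies Assumption 2. It satisfies Assumption 3 if, for each $K$, there is an $a>0$ such that $\mathsf E[\|f\|\log^a(2+\|f\|)]$ is bounded over $\|x\|\le K$, because then $\tau_K(\lambda)=O(\log^{-a}\lambda)$. In particular, (2) covers all locally bounded moments of order $p>1$ at once.

More generally, call a positive nonincreasing function on $[0,\infty)$ that tends to zero a *modulus*. Given a modulus $\psi$, set
$$B_j=\max\{2,(\psi(j/2)+j^{-1/4})^{-1/3}\},\qquad \epsilon_1^{-1}=2,\qquad \epsilon_{j+1}^{-1}=\min\{\epsilon_j^{-1}+1/j,\ B_{j+1}\}.$$
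Then $\epsilon_j$ decreases to zero, $\epsilon_j-\epsilon_{j+1}\le\epsilon_j^2/j$, and $\epsilon_j\ge1/B_j$. Hence Assumption 2 holds, and Assumption 3 holds whenever $\tau_K=O(\psi)$ for every $K$.

Let $N_X$ be the normal cone map. By Zorn's lemma, $F+N_X$ has a maximal monotone extension. Fix any such extension $A$.

**Lemma 1** The domain of $A$ is $X$, and $A^{-1}(0)=\mathrm{SOL}(X,F)$.

*Proof.* Let $v\in A(z)$ and $x=\Pi_X(z)$. For all $t>0$ we have $F(x)+t(z-x)\in A(x)$, so $(v-F(x))^T(z-x)\ge t\|z-x\|^2$. Thus $z=x\in X$.

Every zero of $A$ is a solution, by monotonicity. Conversely, let $x$ be a solution, $v\in A(z)$ and $y=(x+z)/2$. Then
$$v^T(z-y)\ge F(y)^T(z-y)=F(y)^T(y-x)\ge0.$$
So $v^T(z-x)\ge0$ on the whole graph of $A$, and maximality gives $0\in A(x)$. □

In particular, the solution set is closed and convex. Suppose that $F$ is a selection of a multivalued map $\Phi$, for example the mean of sampled subgradients, and that $\Phi+N_X$ is maximal monotone. We may then take $A=\Phi+N_X$, so $\mathrm{SOL}(X,F)$ is exactly the solution set of the multivalued problem.

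We use two classical results.

* For $\eta\ge0$ and $z\in X$, there is a unique Lipschitz curve $y:[0,\infty)\to X$ with $y(0)=z$ and $-\dot y\in A(y)+\eta y$ almost everywhere. It satisfies $\|\dot y\|\le\|F(z)+\eta z\|$ (Brezis 1973, Theorem 3.1).
* For $\eta>0$, the map $A+\eta I$ has a unique zero $y_\eta$. If a solution exists, then $y_\eta\to x^*$ as $\eta\to0$ (Bauschke and Combettes 2017, Theorem 23.44).

Write $T_t^\eta z=y(t)$. These maps form a semigroup, and monotonicity makes $T_t^\eta$ Lipschitz with constant $e^{-\eta t}$. Define
$$\rho(z,\eta)=\max_{0\le t\le1}\|T_t^\eta z-z\|.$$

**Lemma 2** Let $z,z'\in X$ and $\eta,\eta'\in[0,1]$.

(a) $|\rho(z,\eta)-\rho(z',\eta)|\le2\|z-z'\|$ and $\rho(T_1^\eta z,\eta)\le e^{-\eta}\rho(z,\eta)$. If $\rho(z,0)=0$, then $z$ is a solution.

(b) $|\rho(z,\eta)-\rho(z,\eta')|\le|\eta-\eta'|\max_{0\le t\le1}\|T_t^\eta z\|$.

(c) If $\eta>0$, then $\|z-y_\eta\|\le2\rho(z,\eta)/\eta$.

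(d) If a solution exists, then $\|T_t^\eta z-x^*\|\le e^{-\eta t}\|z-x^*\|+(1-e^{-\eta t})\|x^*\|$.

*Proof.* Part (a) follows from the Lipschitz and semigroup properties and Lemma 1. For (b), put $y=T_t^\eta z$ and $y'=T_t^{\eta'}z$, and integrate
$$\tfrac12\tfrac{d}{dt}\|y-y'\|^2\le-(\eta y-\eta'y')^T(y-y')\le|\eta-\eta'|\,\|y\|\,\|y-y'\|.$$
For (c), use $\|z-y_\eta\|\le\rho(z,\eta)+e^{-\eta}\|z-y_\eta\|$ and $1-e^{-\eta}\ge\eta/2$. For (d), integrate
$$\tfrac12\tfrac{d}{dt}\|y-x^*\|^2\le-\eta\|y-x^*\|^2+\eta\|x^*\|\,\|y-x^*\|.\qquad\square$$

### 2.2 A recursive rule for the steplength and the regularization parameter

Shortening the step at a large sample creates a bias. Under Assumption 1, this bias may vanish more slowly than any prescribed regularization sequence. We therefore let the observed motion of the iterates determine how much regularization to apply.

**Self-regularizing SA (SRSA) scheme:** Fix $x_0\in X$, a floor, and integers $N_j\ge j^4$. The scheme proceeds in *stages* $j=1,2,\dots$, which are grouped into *runs* $m=1,2,\dots$. If stage $j$ is the first of a run, set $z_j=x_0$ and $\eta_j=\epsilon_j$.

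Stage $j$ starts at $x_{j,0}=z_j$. For $0\le i<N_j$, it computes
$$\begin{aligned}G_{j,i}&=f(x_{j,i},\xi_{j,i})+\eta_jx_{j,i},\qquad \gamma_{j,i}=\frac{j}{N_j\max\{j,\|G_{j,i}\|\}},\\ x_{j,i+1}&=\Pi_X(x_{j,i}-\gamma_{j,i}G_{j,i}).\end{aligned}\tag{3}$$
If a point of run $m$ has norm greater than $\|x_0\|+m$, the stage is abandoned and stage $j+1$ opens run $m+1$. Otherwise, let
$$r_j=\max_{0\le i\le N_j}\|x_{j,i}-z_j\|,$$
let $R_j$ be the maximum of $1$ and the norms of all points of the current run through stage $j$, and set
$$z_{j+1}=x_{j,N_j},\qquad \eta_{j+1}=\epsilon_{j+1}+\frac{r_j}{4R_j}.\tag{4}$$

We write $x_k$ for the point produced by the $k$th step. Each step has the form (1) and uses one sample and one projection. Since $r_j\le2R_j$, we have $\epsilon_j\le\eta_j\le1$.

For the analysis only, we continue (3) to the end of an abandoned stage. This defines $r_j$ and $R_j$ for every $j$ and does not affect later stages. Put
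$$\delta_j=\sup_{0\le t\le1}\|x_{j,\lfloor tN_j\rfloor}-T_t^{\eta_j}z_j\|.$$

**Lemma 3** Let Assumption 1 hold. For each $K$ there are deterministic $K'$ and $j_0$ such that, for $j\ge j_0$, the event
$$\|z_j\|\le K\quad\text{and}\quad\delta_j>2\tau_{K'}(j/2)+3j^{-1/4}$$
has probability at most $2e^{-j/8}$. On this event, we call stage $j$ *$K$-bad*.

*Proof.* Condition on the history before stage $j$, suppose $\|z_j\|\le K$, and drop the stage subscript. The curve $y(t)=T_t^\eta z$ has speed at most
$$L=K+\sup_{x\in X,\ \|x\|\le K}\|F(x)\|.$$
Set $K'=K+L+1$, $\theta=1/N_j$, and
$$y_i=y(i\theta),\qquad e_i=x_i-y_i,\qquad g_i=F(x_i)+\eta x_i,\qquad \hat G_i=\gamma_iG_i/\theta.$$
Let $\sigma$ be the first $i\le N_j$ with $\|e_i\|>1$, or $N_j$ if there is none. For $i<\sigma$ we have $\|x_i\|\le K'$, $\|\hat G_i\|\le j$ and $\|x_{i+1}-x_i\|\le\theta j$. Below, $c$ denotes constants that depend only on $K$ and $F$.

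The projection inequality $(x_{i+1}-x_i+\theta\hat G_i)^T(x_{i+1}-y_i)\le0$ gives
$$(x_{i+1}-x_i+\theta\hat G_i)^Te_i\le2\theta^2j^2.$$
Monotonicity of $A+\eta I$ gives $(\dot y(t)+g_i)^T(x_i-y(t))\ge0$ almost everywhere. Integrating over $[i\theta,(i+1)\theta]$, where $\|y(t)-y_i\|\le L\theta$, yields
$$(y_{i+1}-y_i+\theta g_i)^Te_i\ge-c\theta^2.$$
Subtract the two inequalities, expand $\|e_{i+1}\|^2$ using $\|e_{i+1}-e_i\|\le\theta(j+L)$, and sum. Since $e_0=0$ and $\theta\le j^{-4}$,
$$\|e_l\|^2\le2\Big|\sum_{i<l}\theta(\hat G_i-g_i)^Te_i\Big|+cj^{-2}\qquad(l\le\sigma).\tag{5}$$

We have $\|\hat G_i-G_i\|=(\|G_i\|-j)_+$. Hence, for $j\ge2K'$ and $i<\sigma$, the conditional mean of $\hat G_i-g_i$ has norm at most $\beta=\tau_{K'}(j/2)$.

After centering, the sum in (5), stopped at $\sigma$, is a martingale with increments bounded by $2\theta j$. The squares of these bounds sum to at most $4j^{-2}$. By the maximal Azuma–Hoeffding inequality, the martingale stays within $j^{-1/2}$ of zero except with probability $2e^{-j/8}$. In that case $\bar e=\max_{l\le\sigma}\|e_l\|$ satisfies
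$$\bar e^2\le2\beta\bar e+2j^{-1/2}+cj^{-2}.$$
For large $j$ this gives $\bar e\le2\beta+2j^{-1/4}<1$. Therefore $\sigma=N_j$, and $\delta_j\le\bar e+L\theta\le2\beta+3j^{-1/4}$. □

Next define
$$u_j=\frac{r_j}{4R_j},\qquad v_j=\eta_j-\epsilon_j,\qquad V_j=u_j+\tfrac12|u_j-v_j|.$$
Then $u_j,v_j\in[0,\frac12]$, $u_j\le V_j\le1$ and $v_j\le2V_j$.

**Proposition 1** For every stage $j$,
$$\rho(z_j,0)\le R_j(6V_j+\epsilon_j)+2\delta_j.\tag{6}$$
If stages $j$ and $j+1$ belong to the same run, then
$$V_{j+1}\le V_j-\tfrac1{16}(\epsilon_j+V_j)V_j+\tfrac32\Delta_j,\tag{7}$$
where $\Delta_j=\delta_j+\delta_{j+1}+\epsilon_j-\epsilon_{j+1}$.

*Proof.* The definition of $\delta_j$ gives
$$|r_j-\rho(z_j,\eta_j)|\le\delta_j,\qquad \max_{0\le t\le1}\|T_t^{\eta_j}z_j\|\le R_j+\delta_j.$$
By Lemma 2(b), $\rho(z_j,0)\le r_j+\eta_jR_j+2\delta_j$, which implies (6).

Within a run, $\|z_{j+1}-T_1^{\eta_j}z_j\|\le\delta_j$. Lemma 2(a) therefore gives $\rho(z_{j+1},\eta_j)\le e^{-\eta_j}r_j+3\delta_j$. By Lemma 2(b),
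$$r_{j+1}\le e^{-\eta_j}r_j+|\eta_{j+1}-\eta_j|R_{j+1}+3\delta_j+2\delta_{j+1}.$$
Put $b_j=|u_j-v_j|$. Rule (4) says that $v_{j+1}=u_j$, so $|\eta_{j+1}-\eta_j|\le b_j+\epsilon_j-\epsilon_{j+1}$. Dividing by $4R_{j+1}\ge4R_j\ge4$, we obtain
$$u_{j+1}-u_j\le-\tfrac12\eta_ju_j+\tfrac14b_j+\Delta_j.$$
The function $\phi(s)=s+|s|/2$ is increasing and subadditive, and $V_{j+1}=u_j+\phi(u_{j+1}-u_j)$. Hence
$$V_{j+1}\le V_j-\tfrac14\eta_ju_j-\tfrac18b_j+\tfrac32\Delta_j.$$
Finally, since $\epsilon_j,u_j,b_j\le\frac12$,
$$(\epsilon_j+V_j)V_j\le(\epsilon_j+u_j)u_j+b_j\le\eta_ju_j+\tfrac32b_j\le16\big(\tfrac14\eta_ju_j+\tfrac18b_j\big).$$
This proves (7). □

The term $V_j^2$ in (7) comes from the feedback. It absorbs vanishing errors however slowly they decay. Indeed, $V-V^2/16$ is increasing on $[0,1]$, so for every $\kappa\in(0,1)$,
$$\Delta_j\le\kappa^2/48\quad\Longrightarrow\quad V_{j+1}\le\max\{\kappa,\ V_j-\kappa^2/32\}.\tag{8}$$

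### 2.3 Convergence of SRSA scheme

**Proposition 2 (main result)** Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by the SRSA scheme.

(a) If $\mathrm{SOL}(X,F)$ is nonempty and Assumption 3 holds, then $x_k\to x^*$ almost surely and in $L^q$ for every $q<\infty$.

(b) If $\mathrm{SOL}(X,F)$ is nonempty and bounded, then $\operatorname{dist}(x_k,\mathrm{SOL}(X,F))\to0$ almost surely and in $L^q$ for every $q<\infty$.

(c) If $\mathrm{SOL}(X,F)$ is empty, then $\{x_k\}$ is almost surely unbounded.

*Proof.* By Lemma 3 and the Borel–Cantelli lemma, almost surely there are only finitely many $K$-bad stages for every integer $K$. We work on this event.

*Step 1: behavior when there is a last run.* The iterates and $R_j$ are then bounded, so $\delta_j\to0$ and $\Delta_j\to0$. By (8), $V_j\to0$. Thus $r_j\to0$ and $\eta_j\to0$, and (6) gives $\rho(z_j,0)\to0$. By Lemma 2(a), every cluster point of $\{z_j\}$ is a solution. All points of stage $j$ lie within $r_j$ of $z_j$. Hence a solution exists and $\operatorname{dist}(x_k,\mathrm{SOL}(X,F))\to0$.

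If there is no solution, there must therefore be infinitely many runs. Run $m$ ends at a point of norm greater than $m$, which proves (c).

Now suppose that there is a last run and that Assumption 3 holds. Then $\delta_j$ and $\Delta_j$ are $o(\epsilon_j^2)$. Assumption 2 gives $\epsilon_j/\epsilon_{j+1}=1+o(\epsilon_j)$ and $\sum_j\epsilon_j=\infty$. By (7), the ratio $W_j=V_j/\epsilon_j$ eventually satisfies
$$W_{j+1}\le(1-\epsilon_j/32)W_j+o(\epsilon_j).$$
Hence $W_j\to0$, and so $r_j=o(\epsilon_j)$. Lemma 2(c) yields
$$\|z_j-y_{\eta_j}\|\le2(r_j+\delta_j)/\epsilon_j\to0.$$
Since $y_{\eta_j}\to x^*$, we conclude that $x_k\to x^*$.

*Step 2: late runs do not end.* In cases (a) and (b), we find deterministic integers $K$ and $m_0$ with the following property. If $m\ge m_0$ and no stage $j\ge m$ is $K$-bad, then run $m$, if it starts, never ends. Let $s\ge m$ be the first stage of this run, and write $d_j=\|z_j-x^*\|$.

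In case (a), put $D=1+\max\{\|x_0-x^*\|,\|x^*\|\}$ and take $K\ge D+\|x^*\|$. Choose $m_0\ge K+1$ so that the bound on $\delta_j$ in Lemma 3 is at most $\epsilon_j/2$ for $j\ge m_0$.

Suppose that stage $j$ belongs to the run and $d_j\le D$, as holds for $j=s$. By Lemma 2(d), all points of the stage have norm at most $K+1$, so the run continues. The same lemma gives
$$d_{j+1}\le e^{-\eta_j}D+(1-e^{-\eta_j})(D-1)+\epsilon_j/2\le D.$$
By induction, the run never ends.

In case (b), put
$$D=1+\max\Big\{\|x_0-x^*\|,\ \|x^*\|,\ \max_{x\in\mathrm{SOL}(X,F)}\|x-x^*\|\Big\},$$
and take $K\ge D+1+\|x^*\|$. By compactness and Lemma 2(a), there is an $\alpha>0$ such that
$$\rho(z,0)\ge\alpha\qquad\text{for all }z\in X\text{ with }D\le\|z-x^*\|\le D+1.$$
Choose $\kappa\in(0,1)$ with $9(K+1)\kappa<\alpha$. Set $M=\lceil32/\kappa^2\rceil$ and $\omega=\kappa^2/144$, so that $M\omega<1$. Choose $m_0\ge K+1$ so that $\epsilon_j$ and the bound on $\delta_j$ in Lemma 3 are at most $\omega$ for $j\ge m_0$.

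Suppose that stages $s,\dots,j$ belong to the run and that $d_l\le D+1$ for $s\le l\le j$. Lemma 2(d) gives $R_j\le K+1$, so the run continues. It also gives
$$d_{l+1}\le\max\{d_l,D\}+\omega\qquad(s\le l\le j).$$
If $j<s+M$, then $d_{j+1}\le D+M\omega\le D+1$.

If $j\ge s+M$, then $\Delta_l\le3\omega=\kappa^2/48$ for $s\le l<j$, and (8) gives $V_j\le\kappa$. By (6), $\rho(z_j,0)\le9(K+1)\kappa<\alpha$. Thus $d_j<D$, and again $d_{j+1}\le D+1$. By induction, the run never ends.

*Step 3: conclusion.* Let $Z$ be the total number of runs. In cases (a) and (b), Step 2 and Lemma 3 give
$$\mathbb P(Z>m)\le\sum_{j\ge m}2e^{-j/8}$$
for all large $m$. So $Z$ is finite almost surely, and Step 1 gives the almost-sure assertions. Moreover, $Z$ has moments of all orders. Each step has length at most $j/N_j\le1$, so $\sup_k\|x_k\|\le\|x_0\|+Z+1$. Dominated convergence gives the $L^q$ assertions. □

**Corollary 1** Let Assumptions 1(a)–(b) hold, and suppose that a solution exists. Suppose that, for some $a>0$, the function $\mathsf E[\|f(x,\xi)\|\log^a(2+\|f(x,\xi)\|)]$ is bounded on bounded subsets of $X$. Then the SRSA scheme with $N_j=j^4$ and the floor (2) converges to $x^*$ almost surely and in every $L^q$ with $q<\infty$.

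*Proof.* Combine Proposition 2(a) with the remark on the choice of floor. □

This includes every problem covered by Propositions 3 and 4 of Yousefian, Nedić, and Shanbhag (2011) with independent samples of uniformly bounded variance.

## 3 An extension to dependent samples

The proof of Proposition 2 uses independence only through Lemma 3. For continuous integrands, the ergodic theorem can take its place, with no mixing condition. We assign consecutive blocks of $N_j$ samples to the stages, and discard the unused samples of an abandoned stage.

**Proposition 3** Let Assumptions 1(a) and 2 hold, and take $N_j=16^j$. Suppose that the samples form a stationary ergodic sequence with the marginal law of $\xi$, that $f(\cdot,\xi)$ is continuous, and that
$$\mathsf E\Big[\sup_{x\in X,\ \|x\|\le K}\|f(x,\xi)\|\Big]<\infty\qquad\text{for every }K.$$
Then the almost-sure assertions of Proposition 2(b) and (c) hold.

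*Proof.* For these assertions, Steps 1 and 2 apply path by path once we know that, for each $K$, $\delta_j\to0$ almost surely along the stages with $\|z_j\|\le K$. Inequality (5) is pathwise. It therefore suffices to show that its sum tends to zero uniformly in $l\le\sigma$.

Let $B=\{x\in X:\|x\|\le K'\}$ and $H(\xi)=K'+\sup_{x\in B}\|f(x,\xi)\|$. Fix a power of two $M$, and divide each late stage into $M$ equal blocks. The length of each block is at least a fixed fraction of its final sample index. By Birkhoff's theorem, the block averages of any fixed integrable function of $\xi$ converge almost surely to its mean.

Replacing $\hat G_i$ by $G_i$ changes the sum by at most $\theta\sum_i(H(\xi_{j,i})-j)_+$. The upper limit of this quantity is at most $\mathsf E[(H-\lambda)_+]$ for every integer $\lambda$, and so is zero.

What remains is $\theta\sum_{i<l}\varphi(p_i,\xi_{j,i})$, where
$$p_i=(x_i,e_i),\qquad \varphi((x,e),\xi)=(f(x,\xi)-F(x))^Te.$$
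On the compact set $Q=B\times\{e:\|e\|\le1\}$, the function $\varphi$ is continuous in $p$, has mean zero, and is bounded in absolute value by $H+\mathsf E[H]$.

Fix a finite $1/M$-net of $Q$. For $i<\sigma$ we have $\|x_{i+1}-x_i\|\le\theta H(\xi_{j,i})$ and $\|y_{i+1}-y_i\|\le\theta L$. Thus, for large $j$, the points $p_i$ with $i<\sigma$ in any one block lie within $c/M$ of a single net point, where $c$ does not depend on $M$. Put
$$\omega_M(\xi)=\sup\{|\varphi(p,\xi)-\varphi(p',\xi)|:\ p,p'\in Q,\ \|p-p'\|\le c/M\}.$$
On each complete block, replace $p_i$ by its net point. The resulting block averages tend to zero, and the total replacement error has upper limit at most $\mathsf E[\omega_M]$. The final incomplete block contributes at most $2\mathsf E[H]/M+o(1)$. By dominated convergence, $\mathsf E[\omega_M]\to0$ as $M\to\infty$, which completes the proof. □

## 4 Sharpness of the assumptions

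In this section the samples are again independent. Section 4.1 concerns least-norm selection. Section 4.2 concerns uniform integrability and the need for feedback.

### 4.1 Tail bounds that permit least-norm selection

A problem *has tail* $\tau$, where $\tau$ is a modulus, if it satisfies Assumption 1 and $\tau_K(\lambda)=O(\tau(\lambda))$ as $\lambda\to\infty$ for every $K$. Problems with bounded $f$ have every tail.

An *estimator* is any rule that computes $\hat x_k\in X$ from $X$, an independent random seed, and the entire functions $f(\cdot,\xi_1),\dots,f(\cdot,\xi_k)$. This includes SA and sample-average methods.

**Proposition 4** Suppose that an estimator satisfies $\operatorname{dist}(\hat x_k,\mathrm{SOL}(X,F))\to0$ in probability on every solvable monotone problem with bounded $f$. Then there is a modulus $\psi$ such that the following hold for every modulus $\tau$ that is not $O(\psi)$.

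(a) There is a problem on $[-1,1]$ with tail $\tau$ on which $\hat x_k$ does not converge in distribution.

(b) There is a problem with tail $\tau$ and an unbounded solution set on which $\operatorname{dist}(\hat x_k,\mathrm{SOL}(X,F))$ does not tend to zero in probability.

*Proof.* For each part we specify a map $F$, perturbations $h_{i,p}$ for $i\ge1$ and $0<p\le1$, and target sets $U_i$.

For (a), take $F=0$, $h_{i,p}\equiv(-1)^i$ and $U_i=\{x:(-1)^ix\le-\frac12\}$. The problem with map $F+ph_{i,p}$ has the unique solution $-(-1)^i$.

For (b), take $X=[1,\infty)\times[0,1]$ and
$$F(s,t)=\nabla(t^2/s),\qquad h_{i,p}(s,t)=\tfrac12\big(\Pi_{[-1,1]}(s-8/p),\,-1\big),\qquad U_i=\{t\ge\tfrac12\}.$$
The solution set for $F$ is the ray $t=0$. The first component of $F+ph_{i,p}$ is negative for $s<8/p$, and its second component is negative for $s\ge8/p$. So every solution of the perturbed problem has $t=1$. Such a solution exists, because at $t=1$ the first component changes sign on $[8/p,8/p+1]$.

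In both cases, $F$ and $h_{i,p}$ are continuous and monotone, $\|F\|\le3$, and $\|h_{i,p}\|\le1$.

We will choose integers $n_0=1,n_1,n_2,\dots$ and reciprocals of integers $p_1,p_2,\dots$ such that
$$p_i\le\frac{2^{-i}}{20n_{i-1}},\qquad n_i>\frac1{p_i}.\tag{9}$$
The sampled function will be
$$f(\cdot,\xi)=\begin{cases}F+h_{i,p_i}&\text{with probability }p_i\quad(i\ge1),\\ F-n_ih_{i,p_i}&\text{with probability }p_i/n_i\quad(i\ge1),\\ F&\text{otherwise.}\end{cases}\tag{10}$$
It has mean $F$, is continuous, and has an integrable envelope.

Consider a finite list $\mathcal L=(p_l,n_l)_{1\le l<i}$ satisfying (9), and a value $p$ admissible as $p_i$. Form an auxiliary law that has both outcomes in (10) for each $l<i$, the outcome $F+h_{i,p}$ with probability $p$, and $F$ otherwise. Its samples are bounded and its mean is $F+ph_{i,p}$. By hypothesis, we can fix an integer $n(\mathcal L,p)>1/p$ such that, under this law,
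$$\mathbb P(\hat x_{n(\mathcal L,p)}\in U_i)\ge0.9.\tag{11}$$

Let $\psi_{\mathcal L}(\lambda)$ be the least admissible $p$ with $n(\mathcal L,p)+3\le\lambda$, or $1$ if there is none. This is a modulus. The two constructions have countably many lists in all. Enumerate them as $\mathcal L_1,\mathcal L_2,\dots$, and define the modulus
$$\psi=\sum_{a\ge1}2^{-a}\psi_{\mathcal L_a}.$$

If $\tau$ is not $O(\psi)$, then it is not $O(\psi_{\mathcal L})$ for any list. Given the list $\mathcal L$ built so far, choose $\lambda$ with $\psi_{\mathcal L}(\lambda)<\min\{1,2^{-i}\tau(\lambda)\}$. Set $p_i=\psi_{\mathcal L}(\lambda)$ and $n_i=n(\mathcal L,p_i)$. Then $p_i\le2^{-i}\tau(n_i+3)$. For $\lambda\ge4$, the law (10) therefore satisfies
$$\mathsf E[(\|f(x,\xi)\|-\lambda)_+]\le\sum_{i:\ n_i+3>\lambda}p_i\le\tau(\lambda).$$
So the problem has tail $\tau$.

By (9), the total variation distance between (10) and the $i$th auxiliary law is at most
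$$p_i/n_i+2\sum_{l>i}p_l<0.1/n_i.$$
The laws of their first $n_i$ samples thus differ by less than $0.1$. Hence $\mathbb P(\hat x_{n_i}\in U_i)\ge0.8$ under (10) for every $i$. This proves both assertions. □

Taking $\tau=\sqrt\psi$ shows that no estimator can dispense with a tail condition in Proposition 2(a), or with the boundedness hypothesis in Proposition 2(b). We also obtain an exact characterization.

**Corollary 2** For a nonempty family $\mathcal T$ of moduli, the following are equivalent.

(a) Some estimator converges in probability to $x^*$ on every solvable problem with a tail in $\mathcal T$.

(b) For some floor, the SRSA scheme converges to $x^*$, almost surely and in every $L^q$ with $q<\infty$, on all these problems.

(c) There is a modulus $\psi$ such that $\tau=O(\psi)$ for every $\tau\in\mathcal T$.

*Proof.* Clearly (b) implies (a). Proposition 4 shows that (a) implies (c). Proposition 2(a), with the floor constructed from $\psi$ in Section 2.1, shows that (c) implies (b). □

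### 4.2 Uniform integrability and the need for feedback

For methods that sample at their iterates, Assumption 1(c) cannot be weakened to a uniform bound on first moments.

**Proposition 5** Consider a possibly randomized method on $[-1,1]$ that observes only the values $f(x_k,\xi_k)$. Let $F_0(x)=-1$ for $x<0$ and $F_0(x)=1$ for $x\ge0$. Suppose that, given exact values of $F_0$, the iterates converge almost surely to its solution $0$. Then there is an integrand with
$$\mathsf E[f(x,\xi)]=1,\qquad \mathsf E[|f(x,\xi)|]\le3\qquad\text{for all }x,$$
on which $x_k\to0$ with probability at least $\frac12$, although the unique solution is $-1$.

*Proof.* On $F_0$, each interval $I_m=[-\frac1m,-\frac1{m+1})$, $m\ge1$, is almost surely visited finitely often. Choose $n_m\ge1$ so that more than $n_m$ visits occur with probability at most $2^{-m-2}$. Put $p(x)=2^{-m-2}/n_m$ on $I_m$. With $\xi$ uniform on $[0,1]$, set $f(x,\xi)=1$ for $x\ge0$, and
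$$f(x,\xi)=-1+\frac{2}{p(x)}\mathbf 1\{\xi\le p(x)\}\qquad\text{for }x<0.$$
The moment conditions hold. Run the method on $F_0$ and on $f$ with the same seed. The two executions agree unless $\xi_k\le p(x_k)$ at some negative iterate of the first. That execution is independent of the $\xi_k$, so this event has probability at most $\sum_{m\ge1}2\cdot2^{-m-2}=\frac12$. □

Finally, adapting the steplength in (1) cannot compensate for a regularization sequence fixed in advance. Let $J$ be the rotation of $\mathbb R^2$ through a right angle. The problem with $X=\mathbb R^2$ and $F(x)=Jx$ has the unique solution $0$.

**Proposition 6** Let $x_0\ne0$, and let $\eta_k\ge0$ be any deterministic sequence tending to zero.

(a) Let $\gamma_k>0$ be any deterministic function of the observed values, including the current one. There is an integrand with mean $Jx$, satisfying Assumption 1, for which (1) has $\inf_k\|x_k\|\ge\|x_0\|$ with probability at least $\frac12$.

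(b) Let $\gamma_k>0$ be a deterministic sequence with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. There is an integrable scalar $\xi$ of mean zero such that (1), with $f(x,\xi)=Jx+\xi x$, does not converge to $0$ in probability.

*Proof.* (a) Let $\bar x_k$ be the iterates obtained when the $k$th observed value is $J\bar x_k-\eta_k\bar x_k$. Then $\|\bar x_{k+1}\|^2=(1+\gamma_k^2)\|\bar x_k\|^2$, so these points are distinct. With $\xi$ uniform on $[0,1]$, define
$$f(\bar x_k,\xi)=J\bar x_k-\eta_k\bar x_k\big(1-2^{k+2}\mathbf 1\{\xi\le2^{-k-2}\}\big),$$
and put $f(x,\xi)=Jx$ at all other points. The mean is $Jx$. For every $m$,
$$\limsup_{\lambda\to\infty}\tau_K(\lambda)\le K\sup_{k\ge m}\eta_k,$$
so Assumption 1 holds. With probability at least $\frac12$, we have $\xi_k>2^{-k-2}$ for all $k\ge0$. On that event, $x_k=\bar x_k$ for all $k$.

(b) In complex notation, $x_{k+1}=(1-\gamma_k(\mathrm i+\eta_k+\xi_k))x_k$, which never vanishes. If $\xi$ is bounded with mean $-p<0$, then
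$$\log|x_{k+1}/x_k|=-\gamma_k(\xi_k+\eta_k)+O(\gamma_k^2).$$
By Chebyshev's inequality, $\log|x_k|/\sum_{l<k}\gamma_l\to p$ in probability. Hence (11) holds for all large times with $F(x)=Jx$, $h_{i,p}(x)=-x$ and $U_i=\{x:\|x\|\ge1\}$.

Carry out the construction (9)–(11) with any admissible $p_i$ and $n_i=n(\mathcal L,p_i)$. It gives $f(x,\xi)=Jx+\xi x$ with $\mathsf E[\xi]=0$ and $\mathsf E[|\xi|]=2\sum_ip_i<\infty$. The same total variation bound gives $\mathbb P(\|x_{n_i}\|\ge1)\ge0.8$ for every $i$. □

By Proposition 2(b), the SRSA scheme converges to the solution on both of these problems, almost surely and in every $L^q$ with $q<\infty$.
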